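# A Short Proof of the Network-Regret Bound for Coin Betting with Compressed Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit DECO-EF, the decentralized online learner of Ortega and Jafarkhani that combines coin betting with compressed gossip, and give a short, self-contained proof of its expected network-regret guarantee. The Krichevsky–Trofimov and shifted-exponential potentials are two instances of one integral. This integral yields both the centralized regret bound and the stability of the predictions, after which the cost of decentralization is a geometric series. The proof covers the original algorithm over the entire original range of parameters. It also replaces the original network term, of order $\sqrt{NT}$ for $N$ agents and $T$ rounds, by $90\varepsilon$, where $\varepsilon$ is the initial endowment.

## I. Introduction

When a network learns from streaming data, each node sees only part of the stream, messages must be short, and there is little opportunity to tune a learning rate. Coin betting removes the learning rate, and compressed gossip shortens the messages. Combining them takes care, because a bet can grow exponentially with the accumulated gradient. Agents whose states nearly agree may therefore predict very differently.

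Consider $N$ agents acting in a real Hilbert space $\mathcal H\ne\{0\}$. In Round $t=0,1,\dots$, Agent $n$ predicts $x_{n,t}$ and then receives a convex, $1$-Lipschitz loss $\ell_{n,t}$. The *network regret* against $u\in\mathcal H$ is

$$
R_T^{\rm net}(u)=\sum_{t=0}^{T-1}\frac1{N^2}\sum_{n,m=1}^N\big(\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\big). \tag{1}
$$

Ortega and Jafarkhani [1] introduced DECO-EF and proved that its expected network regret exceeds the single-agent coin-betting bound by $O(\sqrt{NT})$. Their theorem covers the Krichevsky–Trofimov (KT) and shifted-exponential (SE) potentials. Its proof uses seventeen auxiliary statements and imports from earlier work the fact that both potentials are "excellent." It then derives a Lipschitz estimate and a schedule estimate separately for each potential.

We start instead from the fact that both potentials are multiples of $\int e^{\lambda x}M(\lambda)^{-(t+1)}d\lambda$, with $M\ge\cosh$. This inequality is used twice. It gives the betting inequality behind the centralized regret bound. It also shows that the integrand at most doubles in each round, so the prediction map is $O(2^t)$-Lipschitz. Gossip brings the states within $O(4^{-t})$ of their average, and the total disagreement is therefore bounded.

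This paper makes three contributions.

- We prove the main theorem of [1] from three short lemmas, treating both potentials together and quoting no result on coin betting or compressed gossip.
- We obtain a network term independent of $N$ and $T$, and allow any schedule constant above half of the original KT threshold.
- We recover the closed-form bounds of [1] from the same integral.

Section II discusses earlier work. Sections III and IV specify the model and the algorithm, and Section V states the results. Section VI derives the main theorem, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Related Work

*a) Parameter-free learning:* Coin-betting potentials and their extension to Hilbert spaces are due to Orabona and Pál [3], building on the reward–regret duality of [4]. They check the required properties one potential at a time, using for KT the power series of its logarithm. The integral representations that we use are classical. The KT potential is a Beta mixture [5], and the SE potential is a normal mixture [6]. Coin betting is interpreted through mixtures in [7], and the hyperbolic cosine of a norm appears in Pinelis's martingale inequalities [8].

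*b) Decentralized online optimization:* Comparing each agent with a virtual learner that holds the average state is standard in distributed dual averaging [9]. Decentralized coin betting with exact messages and a linear gossip schedule was introduced in [2].

*c) Compressed decentralized online learning:* The inner loop of DECO-EF is Choco-Gossip [10]. Recent work obtains sharp rates for other, tuned algorithms on bounded domains [11], [12]. Those results do not cover DECO-EF, and the only earlier proof of its guarantee that we know is in [1]. We keep three elements of that proof and establish each in full: the regret decomposition, the chord inequality in Lemma 2(a), and the Lyapunov contraction in Lemma 3. Table I shows what changes.

**Table I. The two proofs compared.**

| Step | Proof in [1] | This paper |
|---|---|---|
| Properties of the potentials | Excellence, cited for each potential | Read off one integral |
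| Scalar Lipschitz bound | Digamma estimate for KT, separate estimate for SE | The same integral |
| Vector Lipschitz bound | Derivative of a radial map, then metric projection | Comparison of collinear points |
| State disagreement | Contraction unrolled over all past rounds | Boundedness and one round of contraction |
| Summation | Two tail estimates and a square-root criterion | Geometric series |
| Network term | $O(\sqrt{NT})$ | $90\varepsilon$ |

## III. Setup

For $Z\in\mathcal H^N$, write $\bar Z=\frac1N\sum_nZ_n$ and use the normalized norm $\|Z\|_N=(\frac1N\sum_n\|Z_n\|^2)^{1/2}$. Let $P$ be the orthogonal projection given by $(PZ)_n=Z_n-\bar Z$.

The gossip matrix $W$ is symmetric, nonnegative, and doubly stochastic. Its positive entries are those on the diagonal and on the edges of a connected graph. Let $\rho\in[0,1)$ be its contraction factor on zero-mean vectors, so that

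$$
\|WZ\|_N\le\|Z\|_N,\qquad \|WPZ\|_N\le\rho\|PZ\|_N. \tag{2}
$$

Put $\mu=1-\rho$ and $L=I-W$. Then $PL=LP=L$, and $L$ has operator norm at most $2$.

A *compressor* is a randomized map $\mathcal C:\mathcal H\to\mathcal H$ such that, for some $\sigma\in[0,1)$,

$$
\mathbf E\|\mathcal C(v)-v\|^2\le\sigma^2\|v\|^2\qquad\text{for all }v\in\mathcal H. \tag{3}
$$

In the notation of [1], $\sigma^2=\alpha^{\rm stoch}$. As there, each call uses fresh randomness, so (3) holds conditionally on everything preceding the current gossip substep. The losses may depend on the past.

## IV. Algorithm

We recall DECO-EF from [1], without modification.

### A. Potentials and Predictions

Fix $\varepsilon>0$. For $|x|<t+1$, let $F_t(x)$ be one of

$$
F_t^{\rm KT}(x)=\varepsilon\,\frac{2^t\,\Gamma\!\left(\frac{t+1+x}2\right)\Gamma\!\left(\frac{t+1-x}2\right)}{\pi\,t!},
\qquad
F_t^{\rm SE}(x)=\frac{\varepsilon}{\sqrt{t+1}}\exp\frac{x^2}{2(t+1)}. \tag{4}
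$$

Both are even and positive, and $F_0(0)=\varepsilon$. For $|x|\le t$, the betting fraction and the scalar bet are

$$
\beta_{t+1}(x)=\frac{F_{t+1}(x+1)-F_{t+1}(x-1)}{F_{t+1}(x+1)+F_{t+1}(x-1)},
\qquad b_t(x)=\beta_{t+1}(x)F_t(x). \tag{5}
$$

Extend the odd function $b_t$ to $\mathbb R$ by clipping its argument to $[-t,t]$. The prediction map is

$$
B_t(rw)=b_t(r)\,w\qquad(r\ge0,\ \|w\|=1). \tag{6}
$$

This is the map written $\operatorname{Bet}_{t+1}\circ\operatorname{clip}_t$ in [1].

### B. State and Update

The network holds a state $G_t\in\mathcal H^N$ and a tracker $\widehat G_t\in\mathcal H^N$, both initially zero. Given a step size $\gamma$ and a schedule $q$, Round $t$ has four steps.

1. Agent $n$ predicts $x_{n,t}=B_t(G_{n,t})$ and observes $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$. Thus $\|g_{n,t}\|\le1$.
2. Set $(Z,\widehat Z)=(G_t-g_t,\widehat G_t)$, where $g_t=(g_{n,t})_n$.
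3. Repeat $q(t)$ times the substep $(Z,\widehat Z)\leftarrow(Z^+,\widehat Z^+)$, where $\mathcal C$ acts agent by agent and
$$
\widehat Z^+=\widehat Z+\mathcal C(Z-\widehat Z),\qquad Z^+=Z-\gamma L\widehat Z^+. \tag{7}
$$
4. Set $(G_{t+1},\widehat G_{t+1})=(Z,\widehat Z)$.

## V. Main Results

The bounds involve the restricted conjugate

$$
F_T^*(\theta)=\sup_{0\le s\le T}\{\theta s-F_T(s)\}. \tag{8}
$$

**Theorem 1 (Expected network regret).** *Run DECO-EF with either potential in (4) and with*

$$
0<\gamma\le\min\left\{1,\ \frac{1-\sigma}{2\sigma(1+4/\mu)+\mu/2}\right\}. \tag{9}
$$

*Put $\eta=1-\gamma\mu/2$, and let $q(t)=\lceil ct\rceil$, where $\delta:=\eta^c<1/2$. Then, for all $u\in\mathcal H$ and $T\ge1$,*

$$
\mathbf E\,R_T^{\rm net}(u)\le F_T^*(\|u\|)+\varepsilon+\frac{45\,\varepsilon}{1-2\delta}. \tag{10}
$$

The main theorem of [1] follows with its exact constants.

**Corollary 1 (Theorem 2 of [1]).** *Assume (9) and $q(t)=\lceil ct\rceil$, with $c\ge-2\log2/\log\eta$ for KT and $c\ge-3/(2\log\eta)$ for SE. Let*

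$$
C_{\rm sched}^{\rm KT}=48\Big((\varepsilon+1)\big(1+\tfrac2{\log2}\big)+1\Big),\qquad
C_{\rm sched}^{\rm SE}=4e^{3/2}(2\varepsilon+1),
$$

*and put $C_{\rm reg}=\frac32(2+\frac\mu4)\,C_{\rm sched}\sqrt N$ for the chosen potential. Then, for all $u\in\mathcal H$ and $T\ge1$,*

$$
\mathbf E\,R_T^{\rm net}(u)\le F_T^*(\|u\|)+\varepsilon+90\varepsilon\le F_T^*(\|u\|)+\varepsilon+C_{\rm reg}\sqrt T. \tag{11}
$$

*Proof.* The two conditions on $c$ give $\delta\le1/4$ and $\delta\le e^{-3/2}<1/4$, respectively. Hence the last term of (10) is at most $90\varepsilon$. Since $8e^{3/2}>30$, both values of $C_{\rm sched}$ exceed $30\varepsilon$, and so $C_{\rm reg}\ge3C_{\rm sched}>90\varepsilon$. ∎

**Corollary 2 (Closed-form bounds).** *Let $\tau=T+1$. Put $\kappa=\varepsilon/\sqrt\tau$ for SE and $\kappa=\varepsilon\sqrt{2/(\pi\tau)}$ for KT. In (10) and (11),*

$$
F_T^*(\|u\|)\le\|u\|\sqrt{\tau\log\left(1+\frac{\tau\|u\|^2}{\kappa^2}\right)}-\kappa. \tag{12}
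$$

*In particular, the expected network regret is $\widetilde O(\max\{1,\|u\|\}\sqrt T)$.*

For SE, (12) is the expression in [1, Corollary 1]. For KT, that corollary has the larger expression obtained with $\tau=2(T+1)$ and $\kappa=\varepsilon/(e\sqrt{\pi T})$.

## VI. Analysis

This section proves Theorem 1, using the lemmas in the Appendix.

### A. Regret Decomposition

Every vector in the range of $L$ has mean zero, so (7) preserves $\bar Z$. Hence

$$
\bar G_{t+1}=\bar G_t-\bar g_t,\qquad\|\bar G_t\|\le t. \tag{13}
$$

Let $y_t=B_t(\bar G_t)$. Since the losses are convex and $1$-Lipschitz,

$$
\begin{aligned}
\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)
&\le\|x_{n,t}-x_{m,t}\|+\langle g_{m,t},x_{m,t}-u\rangle\\
&\le\|x_{n,t}-y_t\|+2\|x_{m,t}-y_t\|+\langle g_{m,t},y_t-u\rangle .
\end{aligned}
$$

Averaging over $n,m$ and summing over $t$ gives

$$
R_T^{\rm net}(u)\le\sum_{t<T}\langle\bar g_t,y_t-u\rangle+3\sum_{t<T}\frac1N\sum_n\|x_{n,t}-y_t\|. \tag{14}
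$$

### B. Centralized Coin Betting

By (13) and Lemma 2(a), applied with $S=\bar G_t$ and $v=-\bar g_t$,

$$
\langle\bar g_t,y_t\rangle\le F_t(\|\bar G_t\|)-F_{t+1}(\|\bar G_{t+1}\|).
$$

The right side telescopes. Therefore, in every realization,

$$
\sum_{t<T}\langle\bar g_t,y_t-u\rangle\le\varepsilon-F_T(\|\bar G_T\|)+\langle\bar G_T,u\rangle\le\varepsilon+F_T^*(\|u\|). \tag{15}
$$

### C. From State Disagreement to Regret

Lemma 2(b) shows that $B_t$ is $3\varepsilon2^t$-Lipschitz. By the Cauchy–Schwarz inequality,

$$
\frac1N\sum_n\|x_{n,t}-y_t\|\le3\varepsilon2^t\,\|PG_t\|_N .
$$

We have $PG_0=0$, and Lemma 3 gives $\mathbf E\|PG_t\|_N\le\frac52\delta^{t-1}$ for $t\ge1$. The last term of (14) thus has expectation at most

$$
3\sum_{t\ge1}3\varepsilon2^t\cdot\tfrac52\,\delta^{t-1}=\frac{45\,\varepsilon}{1-2\delta}.
$$

Adding (15) proves Theorem 1. ∎

## VII. Conclusion

One integral representation supplies the convexity, betting, and growth estimates needed to analyze DECO-EF with either potential. Under the schedules of [1], decentralization and compression together add at most $90\varepsilon$ to the centralized regret bound. The argument relies on a linearly growing number of gossip substeps and does not address the constant-communication question raised in [1].

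## Appendix: Proof Details

### a) The potentials

For $|x|<t+1$, both potentials have the form

$$
F_t(x)=\frac\varepsilon A\int_{\mathbb R}\frac{e^{\lambda x}}{M(\lambda)^{t+1}}\,d\lambda,
\qquad
(M(\lambda),A)=\begin{cases}(\cosh\lambda,\ \pi)&\text{for KT},\\ (e^{\lambda^2/2},\ \sqrt{2\pi})&\text{for SE}.\end{cases} \tag{16}
$$

For SE, this is the Gaussian integral. For KT, put $a=\frac{t+1+x}2$ and $a'=\frac{t+1-x}2$. In Euler's Beta integral, substitute $p=e^\lambda/(2\cosh\lambda)$, for which $dp=2p(1-p)\,d\lambda$. This gives

$$
\frac{\Gamma(a)\Gamma(a')}{t!}=\int_0^1p^{a-1}(1-p)^{a'-1}dp=2^{-t}\int_{\mathbb R}\frac{e^{\lambda x}}{(\cosh\lambda)^{t+1}}\,d\lambda,
$$

which is (16). In both cases $M$ is even, $A\ge2$, and

$$
M(\lambda)\ge\cosh\lambda\ge\tfrac12e^{|\lambda|}. \tag{17}
$$

**Lemma 1 (Potential estimates).** *For every $t\ge0$:*

*(a) The function $z\mapsto F_t(\sqrt z)$ is nondecreasing and convex on $[0,(t+1)^2)$.*

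*(b) If $|x|\le t$, then $\frac12\big(F_{t+1}(x+1)+F_{t+1}(x-1)\big)\le F_t(x)$.*

*(c) If $|x|\le t$, then $F_t(x)+|F_t'(x)|\le3\varepsilon2^t$.*

*Proof.* (a) Since $M$ is even, we may replace $e^{\lambda x}$ by $\cosh(\lambda x)$ in (16). The function $\cosh(\lambda\sqrt z)$ is a power series in $z$ with nonnegative coefficients.

(b) The left side is (16) with its integrand multiplied by $\cosh\lambda/M(\lambda)\le1$.

(c) The integral (16) is a Laplace transform, so it may be differentiated under the integral sign inside its interval of convergence. By (17), $e^{\lambda x}\le(2M(\lambda))^t$. Hence

$$
F_t(x)+|F_t'(x)|\le\varepsilon2^t\int_{\mathbb R}\frac{1+|\lambda|}{AM(\lambda)}\,d\lambda .
$$

The function $1/(AM)$ integrates to $1$ because $F_0(0)=\varepsilon$. It is at most $e^{-|\lambda|}$ by (17) and $A\ge2$. The last integral is therefore at most $1+\int_{\mathbb R}|\lambda|e^{-|\lambda|}d\lambda=3$. ∎

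### b) The prediction map

**Lemma 2 (Betting inequality and stability).** *For every $t\ge0$:*

*(a) If $\|S\|\le t$ and $\|v\|\le1$, then $F_{t+1}(\|S+v\|)\le F_t(\|S\|)+\langle v,B_t(S)\rangle$.*

*(b) The map $B_t$ is $3\varepsilon2^t$-Lipschitz on $\mathcal H$.*

*Proof.* (a) Write $S=rw$ with $r=\|S\|$ and $\|w\|=1$, and let $\zeta=\langle v,w\rangle\in[-1,1]$. Then

$$
\|S+v\|^2\le r^2+2r\zeta+1=\tfrac{1+\zeta}2(r+1)^2+\tfrac{1-\zeta}2(r-1)^2 .
$$

Put $F_\pm=F_{t+1}(r\pm1)$. Lemma 1(a) with evenness, then (5), and then Lemma 1(b) give

$$
\begin{aligned}
F_{t+1}(\|S+v\|)&\le\tfrac{1+\zeta}2F_++\tfrac{1-\zeta}2F_-
=\tfrac{F_++F_-}2\big(1+\zeta\beta_{t+1}(r)\big)\\
&\le F_t(r)\big(1+\zeta\beta_{t+1}(r)\big)=F_t(r)+\langle v,B_t(S)\rangle .
\end{aligned}
$$

The second inequality also uses $|\beta_{t+1}|\le1$, which holds because $F_\pm>0$.

(b) For KT, the identity $\Gamma(z+1)=z\Gamma(z)$ gives $F_{t+1}(x\pm1)=(1\pm\frac x{t+1})F_t(x)$, so $\beta_{t+1}(x)=\frac x{t+1}$. For SE, $F_{t+1}(x+1)/F_{t+1}(x-1)=e^{2x/(t+2)}$, so $\beta_{t+1}(x)=\tanh\frac x{t+2}$. In both cases $|\beta_{t+1}|\le1$ and $|\beta_{t+1}'|\le1$ on $[-t,t]$.

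By the product rule and Lemma 1(c), $b_t$ is $K$-Lipschitz on $[-t,t]$, where $K=3\varepsilon2^t$. It is constant on each side of this interval, so it is $K$-Lipschitz on $\mathbb R$.

Now take $r,s\ge0$ and unit vectors $w,w'$. The quantity

$$
\|b_t(r)w-b_t(s)w'\|^2-K^2\|rw-sw'\|^2
$$

is an affine function of $\langle w,w'\rangle\in[-1,1]$. Since $b_t$ is odd, its values at the endpoints $\pm1$ are $(b_t(r)-b_t(\pm s))^2-K^2(r\mp s)^2\le0$. It is therefore nonpositive throughout. ∎

### c) Compressed tracking

**Lemma 3 (State disagreement).** *Under the hypotheses of Theorem 1, $\mathbf E\|PG_t\|_N\le\frac52\delta^{t-1}$ for every $t\ge1$.*

*Proof.* Following [1], let $V(Z,\widehat Z)=\|PZ\|_N+\frac\mu4\|Z-\widehat Z\|_N$. Consider one substep (7), and let $\xi=Z-\widehat Z^+$ be its compression error. Substituting $\widehat Z^+=Z-\xi$ gives

$$
PZ^+=(I-\gamma L)PZ+\gamma L\xi,\qquad Z^+-\widehat Z^+=(I+\gamma L)\xi-\gamma LPZ .
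$$

By (2) and $\gamma\le1$, the operator $I-\gamma L=(1-\gamma)I+\gamma W$ has norm at most $1-\gamma\mu$ on zero-mean vectors. Hence

$$
\begin{aligned}
V(Z^+,\widehat Z^+)
&\le(1-\gamma\mu)\|PZ\|_N+2\gamma\|\xi\|_N+\tfrac\mu4\big((1+2\gamma)\|\xi\|_N+2\gamma\|PZ\|_N\big)\\
&=\eta\|PZ\|_N+\tfrac\mu4\big(1+2\gamma+\tfrac{8\gamma}\mu\big)\|\xi\|_N .
\end{aligned}
$$

By (3) and Jensen's inequality, the conditional expectation of $\|\xi\|_N$ is at most $\sigma\|Z-\widehat Z\|_N$. The second bound in (9) rearranges to $\sigma(1+2\gamma+8\gamma/\mu)\le\eta$. Each substep therefore multiplies $\mathbf EV$ by at most $\eta$.

Subtracting $g_t$ from the state increases $V$ by at most $(1+\frac\mu4)\|g_t\|_N\le\frac54$. Since $\eta^{q(t)}\le\delta^t$, the numbers $V_t=\mathbf E\,V(G_t,\widehat G_t)$ satisfy

$$
V_0=0,\qquad V_{t+1}\le\delta^t\big(V_t+\tfrac54\big). \tag{18}
$$

Thus $V_1\le\frac54$. As $\delta<\frac12$, induction gives $V_t\le\frac54$ for all $t$. Inserting this into (18) yields $V_{t+1}\le\frac52\delta^t$, and the claim follows from $\mathbf E\|PG_t\|_N\le V_t$. ∎

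### d) Closed-form bounds

*Proof of Corollary 2.* Since $\cosh\lambda\le e^{\lambda^2/2}$, formula (16) gives $F_T^{\rm KT}\ge\sqrt{2/\pi}\,F_T^{\rm SE}$. So $F_T(s)\ge\kappa e^{s^2/(2\tau)}$ for both potentials.

Let $\theta=\|u\|$. The concave function $\theta s-\kappa e^{s^2/(2\tau)}$ attains its maximum at the point $s\ge0$ where $\theta=\kappa\frac s\tau e^{s^2/(2\tau)}$. With $z=s^2/\tau$, this equation gives $\tau\theta^2/\kappa^2=ze^z\ge e^z-1$. Hence $s\le\sqrt{\tau\log(1+\tau\theta^2/\kappa^2)}$. The maximum is at most $\theta s-\kappa$, which proves (12). ∎

## References

[1] T. Ortega and H. Jafarkhani, "Decentralized parameter-free online learning with compressed gossip," arXiv:2605.27831, 2026.

[2] T. Ortega and H. Jafarkhani, "Decentralized parameter-free online learning," arXiv:2510.15644, 2025.

[3] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Proc. NeurIPS*, 2016.

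[4] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," in *Proc. COLT*, 2014.

[5] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, pp. 199–207, 1981.

[6] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, no. 5, pp. 1397–1409, 1970.

[7] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," in *Proc. COLT*, 2018.

[8] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, pp. 1679–1706, 1994.

[9] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, vol. 57, no. 3, pp. 592–606, 2012.

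[10] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

[11] H. Zhou, X. Wang, C. Yao, M. Song, and Y. Wan, "Revisiting decentralized online convex optimization with compressed communication," arXiv:2607.01665, 2026.

[12] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.
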